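# How Many Bits Does Each Worker Need? The Exact Limit of Data-Aware Compression for Over-Parameterized Least Squares

Claude

*Autonomous unpublished manuscript*

***Abstract*—Data-aware gradient compression gives more bandwidth to workers with more data. The DAGC rule of Lu *et al.* makes the share of a worker with $m_i$ samples roughly proportional to $m_i^{2/3}$, which minimizes an upper bound for one algorithm. We ask how many bits the data themselves force each worker to upload, whatever the algorithm. For over-parameterized least squares with Non-IID Gaussian features, we determine the whole asymptotic trade-off between the workers' training losses and uploads. The converse covers all interactive protocols, with unlimited rounds, computation and downlink. A Top-$k$ method attains it. If $g_{ij}\in(0,1]$ is the similarity of the distributions at workers $i$ and $j$, halving the loss asymptotically costs $\frac12\sum_{i,j}g_{ij}\sqrt{m_im_j}$ bits. The optimal share of worker $i$ is proportional to $\sqrt{m_i}\sum_jg_{ij}\sqrt{m_j}$. The converse shows that, for any protocol, the posterior second moments of the workers' data satisfy trace identities that force a common triangular structure.**

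***Index Terms*—Distributed Machine Learning, Non-IID, Gradient Compression, Communication Complexity**

## I. Introduction

Workers in distributed ML differ in how much data they hold and in how those data are distributed. Lu *et al.* [1], [2] observed that such workers should not all be compressed equally. They analyzed error-feedback SGD with training weights $p_i$ and compression ratios $\delta_i$, and isolated the factor
$$\Phi=\delta_{\min}^{-1/2}\sum_ip_i\delta_i^{-1/2}$$
in their convergence bound. Minimizing it under a traffic constraint gives DAGC, in which $\delta_i/\delta_j\approx(p_i/p_j)^{2/3}$.

In that analysis, data volume matters only as a weight in the objective. But a worker with $m_i$ samples also imposes $m_i$ constraints on the model, and the server must learn enough to satisfy them. This suggests a question that does not refer to an algorithm: *how many bits must a worker with $m_i$ samples upload for the model to fit them, and how does this depend on the other workers?*

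We answer it for linear models with many more parameters than samples. A lone worker needs half a bit per sample to halve its loss, as in Gaussian source coding. Several workers need more, because an update that helps one of them acts as noise for the others.

The difficulty is to prove that no protocol avoids this interference. There are many solutions, so the server need not learn any particular vector. Workers could also hash their messages, or cooperate in finding directions that disturb nobody. We handle all such strategies by studying the posterior law of the data after the protocol ends. Its second moments behave as if the model had been built one direction at a time, each direction being chosen by one worker and looking random to all the others.

Our contributions are the following.

- We give an exact formula for the achievable losses and uploads, for arbitrary volumes and an arbitrary metric between the workers' distributions (Theorem 1).
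- We show that with $b_i$ bits from worker $i$, the optimal loss decays as $2^{-2/\Lambda}$. Here $\Lambda$ is the largest eigenvalue of the matrix $\big(g_{ij}\sqrt{m_im_j/(b_ib_j)}\big)$ (Theorem 2).
- We find the optimal allocation (Theorem 3). It is a square-root law for equal distributions and tends to a proportional law for unrelated ones. It can give a small worker more than a large one.

Sec. II defines the model and Sec. III gives examples. Sec. IV contains the theorems and proofs. Sec. V compares allocation rules, Sec. VI discusses earlier work, and Sec. VII concludes.

## II. Preliminaries

**Distributed ML:** There are $n$ workers and $N$ samples. Worker $i$ holds $m_i=p_iN$ of them, as a feature matrix $A_i$ and a label vector $y_i$. The objective is
$$f(x)=\sum_{i=1}^np_if_i(x),\qquad f_i(x)=\frac1{m_i}\|A_ix-y_i\|^2 .$$

**Non-IID:** The labels are arbitrary fixed vectors with $\|y_i\|^2=m_i$, such as $\pm1$ labels with any skew. Thus $f_i(0)=1$.

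For feature skew, place the workers in any pseudometric space and put $g_{ij}=e^{-\mathrm{dist}(i,j)}$. The matrix $G=(g_{ij})$ is symmetric, and
$$g_{ii}=1,\qquad 0<g_{ij}\le1,\qquad g_{j\tau}\ge g_{ji}\,g_{i\tau}.\tag{1}$$
The features form $n$ groups of $d$ coordinates, one for each worker's region. All entries of all the $A_i$ are independent centered Gaussians. An entry of $A_i$ in group $\tau$ has variance $g_{i\tau}$. So a feature is strongest in its own region and fades with distance.

We write $g_{\min}=\min_{i,j}g_{ij}$. The case $g_{\min}=1$ is that of identically distributed features.

**Protocols:** Workers upload bits one at a time. The previous bits and a public random seed determine who speaks next and when to stop. Each bit is an arbitrary measurable function of the speaker's data, the previous bits and the seed. The server computes its output $x$ from the transcript $\Pi$ and the seed.

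Every worker sees the whole transcript, so the downlink is free. The model includes error feedback, local steps and adaptive compression ratios, with any finite-bit encoding of the messages. For a protocol, put
$$D_i=\mathbb Ef_i(x),\qquad r_i=\frac{\ln2}{m_i}\,\mathbb E[\text{number of bits uploaded by worker }i].$$
Thus $r_i$ is measured in nats per sample. The uploads play the role of the compression ratios $\delta_i$ in [1].

**Operator facts:** We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm of a matrix, operator or tensor. An operator $X$ is *quasinilpotent* if $\|X^k\|^{1/k}\to0$. We use two classical results.

- *Lidskii's theorem* [3]. The trace of a trace-class operator is the sum of its complex eigenvalues, counted with multiplicity.
- *Lomonosov's lemma* [4], [5, Ch. 10]. Let $\mathfrak A$ be a unital algebra of bounded operators on a real or complex Banach space, with no nontrivial closed invariant subspace. For every compact $K\ne0$ there is $A\in\mathfrak A$ such that $AK$ has a nonzero fixed vector.

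By Lidskii's theorem, a quasinilpotent trace-class operator has trace zero. Conversely, a Hilbert–Schmidt operator $X$ with $\operatorname{tr}X^k=0$ for all $k\ge2$ is quasinilpotent. Indeed, the meromorphic function $\sum_\mu\mu^2/(1-t\mu)$, summed over its eigenvalues, then vanishes identically and has no poles.

## III. Motivating Examples

Suppose worker $i$ spends $\rho$ nats per sample on the positions and signs of its largest gradient entries, among unused coordinates of its own group. The server takes a step of squared length $\nu$ in that direction. Lemma 1 will show that, for large $N$, the losses become
$$D_i\leftarrow(\sqrt{D_i}-\sqrt{2\rho\nu})^2+\nu,\qquad D_j\leftarrow D_j+g_{ij}\nu\quad(j\ne i).$$

**One worker:** The best $\nu$ divides the loss by $1+2\rho$. Many small steps with total rate $r$ give the loss $e^{-2r}$.

**Equal workers:** Let $n$ workers with the same volume and distribution step together. Each receives noise $n\nu$, so the best step divides the loss only by $1+2\rho/n$. The same $N$ samples now cost $n$ times as many bits. Theorem 2 shows that every protocol pays this factor.

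**A remote large worker:** Let one worker hold a third of the data, far from ten workers that share one distribution and hold $1/15$ each. The small workers interfere with one another, while the large one is almost undisturbed. As the distance grows, Theorem 3 gives each small worker *twice* the bandwidth of the large one.

## IV. Theoretical Analysis

This section answers the question: **which combinations of local losses and uploads can any protocol achieve?** We first state the trade-off and derive the allocation from it (Sec. IV-B to IV-D). We then give the algorithm (Sec. IV-E) and the proofs (Sec. IV-F and IV-G).

### A. Regularity assumptions

We fix $n$, the weights $p_i>0$ and $G$, and let $N\to\infty$ with $d/N\to\infty$. The lower bounds hold for every sequence $d=d(N)$, even if the labels are public. The upper bounds do not require the server to know the labels.

### B. The optimal trade-off

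Let $\lambda,w\in(0,\infty)^n$ and $\alpha_i=w_i/\lambda_i$. For a vector $\beta\ge\alpha$, put $\bar u_j(\theta)=\min\{\max\{\theta,\alpha_j\},\beta_j\}$. Define
$$\mathcal J(\lambda,w)=\inf_{\beta\ge\alpha}\Big\{\sum_i\frac{w_i}{\beta_i}+\sum_{i,j}g_{ij}w_iw_j\int_{\alpha_i}^{\beta_i}\frac{d\theta}{\bar u_j(\theta)}\Big\}.\tag{2}$$

**Theorem 1** (Exact trade-off). For all $\lambda,w\in(0,\infty)^n$,
$$\lim_{N\to\infty}\ \inf_{\text{protocols}}\ \sum_i\big(\lambda_iD_i+2w_i^2r_i\big)=\mathcal J(\lambda,w).\tag{3}$$
Algorithm 1 comes arbitrarily close to this value with a number of rounds independent of $N$.

For budgets $b_i>0$ with $b_i/m_i$ fixed, define
$$\Lambda(b)=\text{the largest eigenvalue of }\Big(g_{ij}\sqrt{\tfrac{m_im_j}{b_ib_j}}\Big)_{i,j}.$$
Let $\mathcal E_N(b)$ be the infimum of $\max_iD_i$ over protocols in which each worker $i$ uploads at most $b_i$ bits in expectation.

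**Theorem 2** (Optimal convergence rate). We have
$$g_{\min}\,2^{-2/\Lambda(b)}-o(1)\le\mathcal E_N(b)\le g_{\min}^{-1}\,2^{-2/\Lambda(b)}+o(1).\tag{4}$$
The upper bound holds even if the budgets must never be exceeded. In particular, for identically distributed features,
$$\lim_{N\to\infty}\mathcal E_N(b)=2^{-2/\sum_i(m_i/b_i)}.$$

### C. Analysis of the trade-off

The asymptotically achievable vectors $(D,r)$ form a convex set, since the seed can choose between protocols. Theorem 1 therefore determines its entire lower boundary. Taking $\lambda\propto p$ gives the exact trade-off for the global objective $f$. Also $p_{\min}\max_iD_i\le\mathbb Ef\le\max_iD_i$, so $f$ has the exponent in (4).

The quantity $\Lambda$ is the counterpart of $\Phi$ for arbitrary protocols. It has two extreme forms.

- *Equal distributions.* Here $\Lambda=\sum_im_i/b_i$, which is proportional to $\sum_ip_i/\delta_i$ when $b_i\propto\delta_i$. Every worker's budget affects the common rate.
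- *Unrelated distributions.* As $G\to I$, we get $\Lambda\to\max_im_i/b_i$, and the workers decouple.

### D. The optimal compression ratios

Let $\Gamma=\sum_{i,j}g_{ij}\sqrt{m_im_j}$. Let $B_N(\epsilon)$ be the infimum of the expected total upload over all protocols with $\max_iD_i\le\epsilon$. This includes protocols that divide the traffic adaptively.

**Theorem 3** (Optimal allocation). Subject to $\sum_ib_i=B$, the minimum of $\Lambda(b)$ is $\Gamma/B$. It is attained only at
$$b_i=\frac B\Gamma\,\sqrt{m_i}\sum_jg_{ij}\sqrt{m_j}.\tag{5}$$
For every fixed $\epsilon\in(0,1)$,
$$\limsup_{N\to\infty}\Big|\frac{2B_N(\epsilon)}\Gamma-\log_2\frac1\epsilon\Big|\le\log_2\frac1{g_{\min}}.\tag{6}$$

For identically distributed features, this gives $B_N(\epsilon)\sim\frac12(\sum_i\sqrt{m_i})^2\log_2(1/\epsilon)$.

### E. Block Top-$k$

A *schedule* consists of numbers $\rho_{t,i},\nu_{t,i}$ for $0\le t<T$, independent of $N$. The two numbers of a pair are either both positive or both zero. In the second case worker $i$ is silent in round $t$.

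Put $d'=\min\{\lfloor d/T\rfloor,N^2\}$, and choose disjoint blocks $J_{0,i},\dots,J_{T-1,i}$ of $d'$ coordinates in group $i$. Let $k_{t,i}$ be the largest $k\le d'$ with
$$k\ln(2ed'/k)+1\le\rho_{t,i}m_i .$$
Since $\binom{d'}k2^k\le(2ed'/k)^k$, each message below takes at most $\rho_{t,i}m_i/\ln2$ bits.

> **Algorithm 1: Block Top-$k$**
>
> **Input:** a schedule. Set $x_0=0$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. *Worker side.* Each non-silent worker $i$ finds the $k_{t,i}$ entries of $\nabla f_i(x_t)$ in $J_{t,i}$ with the largest magnitude. It uploads their positions and signs.
> 2. *Server side.* Let $v_{t,i}$ be this sparse sign vector, scaled to unit length. Broadcast $x_{t+1}=x_t-\sum_i\sqrt{\nu_{t,i}}\,v_{t,i}$.
>
> **Return** $x_T$.

**Lemma 1.** We have $\mathbb Ef_i(x_t)\to D_i^t$, where $D_i^0=1$ and
$$D_i^{t+1}=\Big(\sqrt{D_i^t}-\sqrt{2\rho_{t,i}\nu_{t,i}}\Big)^2+\sum_jg_{ij}\nu_{t,j}.\tag{7}$$

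*Proof.* We show by induction that $\sqrt{f_i(x_t)}\to\sqrt{D_i^t}$ in $L^2$. Let $R_i$ be the unit vector along $A_ix_t-y_i$. The columns used in round $t$ are independent of $x_t$ and of all the residuals. Hence the gradient on $J_{t,i}$ is a positive multiple of the standard Gaussian vector $\gamma_i=(A_i^\top R_i)|_{J_{t,i}}$.

Condition on the past and on all the $\gamma_j$. Then $A_iv_{t,i}$ equals $\mu_iR_i$ plus a standard Gaussian vector in $R_i^\perp$, where $\mu_i=\langle\gamma_i,v_{t,i}\rangle$. The vectors $A_iv_{t,j}$ for $j\ne i$ are $N(0,g_{ij}I)$. All these Gaussian vectors are independent. By the law of large numbers, it remains to prove that $\mu_i/\sqrt{m_i}\to\sqrt{2\rho}$ in $L^2$, where $\rho=\rho_{t,i}>0$.

Write $k=k_{t,i}$. Since $d'/N\to\infty$ and $\ln d'=o(N)$, we have
$$k\to\infty,\qquad d'/k\to\infty,\qquad k\ln(d'/k)\sim\rho m_i .$$
The variable $\mu_i$ is a maximum of at most $e^{\rho m_i}$ standard Gaussians and is $1$-Lipschitz in $\gamma_i$. So $\mathbb E\mu_i\le\sqrt{2\rho m_i}$ and $\operatorname{Var}\mu_i\le1$.

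For fixed $\eta\in(0,1)$, the number of entries of $\gamma_i$ above $\sqrt{2(1-\eta)\ln(d'/k)}$ is binomial, and its mean divided by $k$ tends to infinity. Thus $\mu_i^2\ge2(1-\eta)k\ln(d'/k)$ with probability tending to one. ∎

### F. Proof of Theorem 1

Both directions use one elementary inequality. Let $w,u'>0$ and $D,c,\nu\ge0$ be numbers, and put $u=u'+\nu/w$. By Cauchy–Schwarz,
$$\frac w{u'}\big(\sqrt D-c\sqrt\nu\big)^2+w^2c^2\ge\frac wuD,\qquad\text{with equality if }c^2=\frac{D\nu}{(wu)^2}.\tag{8}$$

**Upper bound.** Fix $\beta\ge\alpha$ and a grid $\max_i\beta_i=\theta_0\ge\dots\ge\theta_T=\min_i\alpha_i$. Put
$$u_i^t=\bar u_i(\theta_t),\qquad\nu_{t,i}=w_i(u_i^t-u_i^{t+1}),\qquad2\rho_{t,i}=\frac{D_i^t\,\nu_{t,i}}{(w_iu_i^t)^2}.$$
This is a schedule, because (7) keeps every $D_i^t$ positive. By (7) and the equality case of (8),
$$\sum_i\Big(\frac{w_iD_i^{t+1}}{u_i^{t+1}}+2w_i^2\rho_{t,i}\Big)=\sum_i\frac{w_iD_i^t}{u_i^t}+\sum_{i,j}g_{ij}w_iw_j\frac{u_i^t-u_i^{t+1}}{u_j^{t+1}}.$$
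Sum over $t$, using $u^0=\beta$ and $u^T=\alpha$. The limiting cost is at most $\sum_iw_i/\beta_i$ plus a Riemann sum for the integrals in (2). Refining the grid proves the upper bound.

**Lower bound.** We may assume that the cost in (3) is bounded, so the expected total upload is $O(N)$. Stop the protocol and output $0$ if it would exceed $CN$ bits. By Markov's inequality, this raises the cost by $O(1/C)$. Then fix a seed whose cost is at most the average. It therefore suffices to treat deterministic protocols with at most $CN$ bits, for each fixed $C$. Constants below do not depend on $N$ or $d$.

Add one coordinate for the label, with unit vector $\mathbf e$. Let $E_0=\mathbf e\mathbf e^\top$, and let $E_1,\dots,E_n$ project onto the feature groups. Put
$$z_i=\mathbf e-\sum_{\tau=1}^n\sqrt{g_{i\tau}}\,E_\tau x.\tag{9}$$

Let $\bar A_i$ be $A_i$ with its entries rescaled to variance one. For the analysis only, draw independently a Haar orthogonal $m_i\times m_i$ matrix $O_i$ and a chi variable $\chi_i$ with $m_i$ degrees of freedom. Put
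$$Z_i=\big[\chi_iy_i/\sqrt{m_i},\ \bar A_i\big].$$
The rows $a_{i,1},\dots,a_{i,m_i}$ of $O_iZ_i$ are independent standard Gaussian vectors. Write $Y_{i,l}=a_{i,l}a_{i,l}^\top-I$.

Let $\mathcal F_s$ be generated by $\Pi$ and the first $s$ rows of every worker. Call the other rows *fresh*. Conditionally on $\mathcal F_s$, three properties hold.

- **(P1)** The fresh rows of different workers are independent. Indeed, the inputs that give a fixed transcript form a product set, and the further conditioning concerns each worker separately.
- **(P2)** The law of the matrix of fresh rows of worker $i$ is invariant under orthogonal maps acting on the left. Such a map can be absorbed into $O_i$. In particular, the fresh rows are exchangeable.
- **(P3)** That law has density at most $e^{\iota_s}$ with respect to the standard Gaussian law. Here $e^{-\iota_s}$ is the probability of the observed transcript given the revealed rows.

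We have $\mathbb Ee^{\iota_s}\le2^{CN}$, so every moment of $\iota_s/N$ is bounded.

**Lemma 2.** Let $\kappa_{i,s}=\sup_{\|H\|_2\le1}\mathbb E[\langle H,Y_{i,s+1}\rangle^2\mid\mathcal F_s]$. Every moment of $\kappa_{i,s}$ is bounded, uniformly over $s\le\min_jm_j/2$.

*Proof.* We may take $H$ symmetric, with eigenvalues $\eta_k$ satisfying $\sum_k\eta_k^2=1$. Let $Z$ be the matrix of the $m=m_i-s$ fresh rows, and put
$$X=ZHZ^\top-(\operatorname{tr}H)I,\qquad\varphi=(\operatorname{tr}X)^2+2\|X\|_2^2 .$$
By (P2), a fresh row has the conditional law of $Z^\top o$, with $o$ independent and uniform on the unit sphere. Therefore
$$\mathbb E[\langle H,Y_{i,s+1}\rangle^2\mid\mathcal F_s]=\mathbb E[(o^\top Xo)^2\mid\mathcal F_s]=\frac{\mathbb E[\varphi\mid\mathcal F_s]}{m(m+2)}.$$

Under the Gaussian law, $X=\sum_k\eta_k(\gamma_k\gamma_k^\top-I)$ with independent standard Gaussian $\gamma_k\in\mathbb R^m$. By Jensen's inequality, subtracting an independent copy does not decrease the moments of a norm. The difference has the law of $X'+X'^\top$, where $X'=\sum_k\eta_ku_kv_k^\top$ and the $u_k,v_k$ are independent standard Gaussian vectors.

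The variable $\sigma^2=\sum_k\eta_k^2\|v_k\|^2$ is a convex combination of $\chi_m^2$ variables. Given the $v_k$, the variable $\|X'\|_2^2/\sigma^2$ is another such combination, and $\operatorname{tr}X'/\sigma$ is standard Gaussian. For $q\ge2$, a $\chi^2_m$ variable has $L^{q/2}$ norm at most $m+q$. It follows that $\|\varphi\|_{L^{q/2}}\le12(m+q)^2$ under the Gaussian law.

By (P3) and Jensen's inequality,
$$\mathbb E[\varphi\mid\mathcal F_s]\le12\,e^{2\iota_s/q}(m+q)^2 .$$
Taking $q=2+\iota_s$ gives $\kappa_{i,s}\le12e^2(m+2+\iota_s)^2/m^2$. ∎

From now on, $s$ is uniform on $\{0,\dots,\lfloor\sqrt N\rfloor-1\}$ and independent of everything else. Define
$$M_i=\mathbb E[Y_{i,m_i}\mid\mathcal F_s],\qquad S_i=I+M_i .$$

A *letter of color* $i\ge1$ is an operator $E_\tau M_iE_{\tau'}$ with $0\le\tau,\tau'\le n$. The only letter of color $0$ is $E_0$. A *word* is a nonempty product of letters in which adjacent colors differ. It is *cyclic* if its first and last colors also differ.

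**Lemma 3** (Trace identities). For every fixed cyclic word $W$, we have $\mathbb E(\operatorname{tr}W)^2\to0$.

*Proof.* Fix $i$. Let $U_k^s$ be the conditional expectation, given $\mathcal F_s$, of $Y_{i,l_1}\otimes\dots\otimes Y_{i,l_k}$ for distinct fresh rows. By (P2), the choice of rows does not matter. With $U_0^s=1$, the tower property gives
$$U_{k+1}^s=\mathbb E[Y_{i,s+1}\otimes U_k^{s+1}\mid\mathcal F_s].$$
For any random tensor $X$, Cauchy–Schwarz applied to each coordinate of $X$ gives
$$\big\|\mathbb E[Y_{i,s+1}\otimes X\mid\mathcal F_s]\big\|_2^2\le\kappa_{i,s}\,\mathbb E[\|X\|_2^2\mid\mathcal F_s].\tag{10}$$
By Lemma 2, Hölder's inequality and induction on $k$, every moment of $\|U_k^s\|_2$ is bounded, uniformly over $s+k\le\min_jm_j/2$.

The sequence $(U_k^s)_s$ is a martingale, so its increments are orthogonal. For our random $s$ this gives $\mathbb E\|U_k^{s+1}-U_k^s\|_2^2=O(N^{-1/2})$. Apply (10) to
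$$U_{k+1}^s-M_i\otimes U_k^s=\mathbb E[Y_{i,s+1}\otimes(U_k^{s+1}-U_k^s)\mid\mathcal F_s].$$
By induction,
$$\|U_k^s-M_i^{\otimes k}\|_2\to0\tag{11}$$
in probability. The moment bounds give the same convergence in every $L^q$.

Now write $(\operatorname{tr}W)^2$ as a product of two traces. Replace every occurrence of every $M_i$ by $Y_{i,l}$, using a different fresh row each time. The result has expectation zero, since it is multilinear in independent centered matrices.

By (P1), its conditional expectation is a full contraction of one tensor for each color. For a worker, this is a tensor $U^s_k$ with projections applied to its indices. For color $0$, it is a tensor power of $E_0$.

Since $W$ is cyclic, no tensor is contracted with itself. Such a contraction is bounded in absolute value by the product of the norms of the tensors. To see this, merge two tensors at a time along all their shared indices and use $\|XX'\|_2\le\|X\|_2\|X'\|_2$.

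By (11) and Hölder's inequality, replacing each $U_k^s$ by $M_i^{\otimes k}$ changes the expectation by $o(1)$. The contraction then equals $(\operatorname{tr}W)^2$. ∎

Let $h(t)=t-1-\ln t\ge0$. For a positive operator $S$, put
$$\mathcal I(S)=\sup\sum_kh(\langle v_k,Sv_k\rangle),$$
where the supremum is over finite orthonormal systems. For a matrix, convexity of $h$ gives $\mathcal I(S)=\operatorname{tr}(S-I)-\ln\det S$. Extending $S$ by the identity does not change this value. As a supremum of continuous functions, $\mathcal I$ is lower semicontinuous in the operator norm. Define
$$\mathcal L=\sum_i\big(\lambda_i\langle z_i,S_iz_i\rangle+w_i^2\,\mathcal I(S_i)\big).$$

**Lemma 4.** We have $\mathbb E\mathcal L\le\sum_i(\lambda_iD_i+2w_i^2r_i)+o(1)$.

*Proof.* The vector $z_i$ is a function of $\Pi$. Averaging over $O_i$ gives
$$\mathbb E\langle z_i,S_iz_i\rangle=\mathbb E\langle a_{i,m_i},z_i\rangle^2=\mathbb E\|Z_iz_i\|^2/m_i=D_i+o(1),$$
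because $\chi_i/\sqrt{m_i}\to1$ in $L^2$.

Fix $s$. The centered Gaussian maximizes entropy for a given second moment. So $\frac12\mathcal I(S_i)$ is at most the relative entropy of the conditional law of a fresh row with respect to the standard Gaussian law.

Let $X$ be the fresh rows of worker $i$, let $R$ be all the revealed rows, and let $V=(A_j)_{j\ne i}$. The rows of $X$ are independent of one another and of $(R,V)$. Hence, in nats,
$$\frac{m_i-s}2\,\mathbb E\mathcal I(S_i)\le I(X;\Pi,R)\le I(X;\Pi\mid R,V)\le H(\Pi\mid V)\le m_ir_i .$$
The last step holds because, given $V$, the bits of worker $i$ form a prefix-free encoding of $\Pi$. Finally, $s=o(m_i)$. ∎

It remains to prove that the trace identities force $\mathcal L\ge\mathcal J$. The next lemma is a standard triangularization argument [6], [7], which we include in the form we need.

**Lemma 5.** Let $\mathfrak A$ be a unital algebra of bounded operators on a real Hilbert space $F$. Let $K\in\mathfrak A$ be Hilbert–Schmidt, and suppose that $AK$ is quasinilpotent for every $A\in\mathfrak A$. For each $\eta>0$ there are closed $\mathfrak A$-invariant subspaces $F=V_1\supseteq\dots\supseteq V_{q+1}=0$ with
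$$\Big\|\sum_aQ_aKQ_a\Big\|_2\le\eta,$$
where $Q_a$ is the orthogonal projection onto $V_a\ominus V_{a+1}$.

*Proof.* Take a maximal chain of closed invariant subspaces. For a finite subchain containing $0$ and $F$, the operator $\sum_aQ_aKQ_a$ is the Hilbert–Schmidt orthogonal projection of $K$ onto the operators that commute with the subchain's projections. As the subchain grows, it therefore converges to an operator $K_0$ that commutes with all projections of the chain. We show that $K_0=0$.

Otherwise $K_0^\top K_0$ has a finite-dimensional eigenspace with a positive eigenvalue. The projections of the chain commute with one another and preserve this space. So they have a common eigenvector $v$ in it.

Let $V_+$ be the intersection of the members that contain $v$. Let $V_-$ be the closed span of the other members, which are orthogonal to $v$. By maximality, both belong to the chain, and no closed invariant subspace lies strictly between them.

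Let $Q$ project onto $V_+\ominus V_-$. Then $QKQv=K_0v\ne0$. The map $A\mapsto QAQ$ is multiplicative on $\mathfrak A$, and its image has no nontrivial closed invariant subspace in the range of $Q$. By Lomonosov's lemma, some $QAKQ$ has a nonzero fixed vector. Then $\|(AK)^k\|\ge1$ for all $k$, a contradiction. ∎

**Lemma 6** (Operator inequality). Let $E_0=\mathbf e\mathbf e^\top,E_1,\dots,E_n$ be orthogonal projections that sum to the identity on a real Hilbert space. Let $M_i$ be symmetric Hilbert–Schmidt operators with $S_i=I+M_i\succeq c_0I$ for some $c_0>0$. Suppose that every cyclic word of length at least three has trace zero. Then $\mathcal L\ge\mathcal J(\lambda,w)$ for every $x\perp\mathbf e$, with $z_i$ given by (9).

*Proof.* We may assume that every $\mathcal I(S_i)$ is finite.

*Step 1: each worker owns a subspace.* For a word $W$ in the colors $1,\dots,n$,
$$\langle\mathbf e,W\mathbf e\rangle^2=\operatorname{tr}(E_0WE_0W)=0 .$$
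Let $F_i$ be the closed span of the vectors $W\mathbf e$, over such words with leftmost color $i$. If $W$ and $W'$ have different leftmost colors, then $W^\top W'$ is again such a word. So $\mathbf e,F_1,\dots,F_n$ are mutually orthogonal.

Each $F_i$ is invariant under every $E_\tau$. Since $M_j$ is the sum of its letters,
$$M_j\mathbf e\in F_j,\qquad M_jF_i\subseteq F_j\quad(j\ne i).$$
Let $P_i$ and $P_{i\tau}$ project onto $F_i$ and $E_\tau F_i$.

*Step 2: the directions can be ordered.* On $F=\bigoplus_iF_i$, let $K=\sum_i\sum_{j\ne i}M_jP_i$. Let $\mathfrak A$ be the algebra generated by $K$ and the $P_{i\tau}$. For $A\in\mathfrak A$ and $k\ge2$, the operator $(AK)^k$ is a linear combination of products
$$P_{i_l\tau_l}K\cdots P_{i_1\tau_1}KP_{i_0\tau_0},\qquad l\ge2 .$$
Such a product has trace zero unless adjacent colors differ and $(i_l,\tau_l)=(i_0,\tau_0)$. In the remaining case it equals $WP_{i_0\tau_0}$, where $W$ is a cyclic word that preserves the range of $P_{i_0\tau_0}$.

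All powers $W^q$ with $q\ge2$ have trace zero. So $W$ and its restriction to this range are quasinilpotent, and the product again has trace zero. Thus every $AK$ is quasinilpotent.

Apply Lemma 5 with $\eta<c_0/4$. The $Q_a$ commute with the $P_{i\tau}$, because the latter are symmetric and preserve each $V_a$. Put $X_j=P_j\sum_aQ_aKQ_a$, extended by zero on $F^\perp$, and define
$$M_j'=M_j-X_j-X_j^\top,\qquad S_j'=I+M_j'.$$
Then $\|S_j'-S_j\|_2\le2\eta$ and $M'_j\mathbf e\in F$. For $v$ in the range of $Q_aP_{i\tau}$ and $j\ne i$,
$$M_j'v=P_j(I-Q_a)Kv\in V_{a+1}.\tag{12}$$

Decompose $x$ along the spaces $E_\tau(\mathbb R\mathbf e\oplus F)^\perp$ and the ranges of the $Q_aP_{i\tau}$. Normalize the nonzero components. List the components of the first kind, then $\mathbf e$, and then the others in order of increasing $a$. This is a finite orthonormal system whose span contains every $z_j$. Say that a vector in the range of $Q_aP_{i\tau}$ has *owner* $i$ and *group* $\tau$.

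Perform Gram–Schmidt on this list in the inner product $\langle\cdot,S_j'\cdot\rangle$. For each vector, let $c$ be the length of its projection onto the earlier vectors, and let $\ell$ be the length of the remainder. The Gram matrix $\hat S_j$ has trace $\sum(c^2+\ell^2)$ and determinant $\prod\ell^2$. Hence
$$\mathcal I(\hat S_j)=\sum\big(c^2+h(\ell^2)\big).\tag{13}$$
The vector $\mathbf e$ has $c=0$ and $\ell=1$, since $M_j'\mathbf e\in F$. By (12), the same holds for every later vector whose owner is not $j$.

*Step 3: accounting along the list.* Expand $z_j$ in the list, and track the squared $S_j'$-length $\Delta_j$ of its partial sums. Just after $\mathbf e$ we have $\Delta_j\ge1$. At the end, $\Delta_j=\langle z_j,S_j'z_j\rangle$.

Consider a later vector $v$ with owner $i$ and group $\tau$. Put $\nu=g_{i\tau}\langle x,v\rangle^2$, and let $c,\ell$ be its values for $S_i'$. By (1), the new squared lengths satisfy
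$$\Delta_i'\ge(\sqrt{\Delta_i}-c\sqrt\nu)^2+\nu\ell^2,\qquad\Delta_j'=\Delta_j+g_{j\tau}\langle x,v\rangle^2\ge\Delta_j+g_{ij}\nu\quad(j\ne i).$$

Define vectors $u\in(0,\infty)^n$ backwards along the list, starting from $u=\alpha$ at the end. If $u'$ is the value after the step above, the value before it has $u_i=u_i'+\nu/w_i$ and $u_j=u_j'$ for $j\ne i$. Let $\beta$ be the value just after $\mathbf e$. We have
$$\frac{w_i}{u_i'}\nu\ell^2+w_i^2h(\ell^2)=w_i^2\Big(\frac{u_i}{u_i'}\ell^2-1-\ln\ell^2\Big)\ge w_i^2\ln\frac{u_i}{u_i'}.$$
Together with (8), this gives
$$\sum_j\frac{w_j\Delta_j'}{u_j'}+w_i^2\big(c^2+h(\ell^2)\big)\ge\sum_j\frac{w_j\Delta_j}{u_j}+w_i^2\ln\frac{u_i}{u_i'}+\sum_{j\ne i}g_{ij}w_iw_j\frac{u_i-u_i'}{u_j}.$$
Sum over the steps and use (13):
$$\sum_j\big(\lambda_j\langle z_j,S_j'z_j\rangle+w_j^2\,\mathcal I(\hat S_j)\big)\ge\sum_j\frac{w_j}{\beta_j}+\sum_{i,j}g_{ij}w_iw_j\int\frac{du_i}{u_j}.\tag{14}$$
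The integrals are taken along an increasing staircase path from $\alpha$ to $\beta$.

*Step 4: the best path.* The terms with $i=j$ depend only on the endpoints. For $i\ne j$, write $1/u_j=1/\beta_j+\int_{u_j}^{\beta_j}b^{-2}\,db$, and similarly for $1/u_i$. Then
$$\int\Big(\frac{du_i}{u_j}+\frac{du_j}{u_i}\Big)=\frac{\beta_i-\alpha_i}{\beta_j}+\frac{\beta_j-\alpha_j}{\beta_i}+\int_{\alpha_i}^{\beta_i}\!\!\int_{\alpha_j}^{\beta_j}\psi(a,b)\,db\,da .$$
Here $\psi=b^{-2}$ if $u_i$ passes $a$ before $u_j$ passes $b$, and $\psi=a^{-2}$ otherwise.

We always have $\psi\ge\max\{a,b\}^{-2}$. The path $\theta\mapsto\bar u(\theta)$ gives equality for all pairs at once. Since $G$ is symmetric, the right side of (14) is at least $\mathcal J$.

Finally, $\sqrt h$ is Lipschitz on $[c_0/2,\infty)$. Minkowski's inequality in an eigenbasis of $\hat S_j$ gives $\mathcal I(\hat S_j)^{1/2}\le\mathcal I(S_j)^{1/2}+O(\eta)$. Letting $\eta\to0$ in (14) proves the lemma. ∎

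**Completion of the proof.** We have $\mathcal L\ge0$. By Lemma 4, it suffices to show that $\Pr(\mathcal L\le\mathcal J-\eta)\to0$ for every $\eta>0$.

Suppose this fails. By Lemma 3 and a diagonal argument, we can choose one outcome for each $N$ in a subsequence so that $\mathcal L\le\mathcal J-\eta$ and the trace of every cyclic word tends to zero. Along these outcomes $\mathcal I(S_i)$ is bounded. Hence the spectrum of $S_i$ stays in a compact subset of $(0,\infty)$, and $\|M_i\|_2$ is bounded. Since $\langle z_i,S_iz_i\rangle$ is bounded and $g_{\min}>0$, so is $\|x\|$.

For each $\tau\ge1$, embed the range of $E_\tau$ in its own copy of $\ell^2$. Use an eigenbasis of
$$E_\tau\Big(xx^\top+\sum_iM_i^2\Big)E_\tau,$$
in decreasing order of the eigenvalues, and extend the $M_i$ by zero. The displayed operators have bounded trace, so their $k$-th eigenvalues are $O(1/k)$. Truncating each group to its first $k$ coordinates therefore changes $x$ in norm, and each $M_i$ in operator norm, by $O(k^{-1/2})$.

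A further subsequence thus converges in these norms. The limiting $M_i$ are Hilbert–Schmidt. The Schatten norms satisfy $\|X\|_3^3\le\|X\|\,\|X\|_2^2$, so the traces of words of length at least three also converge.

The limit satisfies the assumptions of Lemma 6. By lower semicontinuity it has $\mathcal L\le\mathcal J-\eta$, a contradiction. ∎

### G. Proof of Theorems 2 and 3

**Lemma 7.** Let $w\in(0,\infty)^n$ satisfy $\sum_iw_i=1$, and let $R\ge0$. Every sequence of protocols with $\sum_iw_i^2r_i\le R$ satisfies
$$\liminf_{N\to\infty}\sum_iw_iD_i\ge g_{\min}\exp\Big(-\frac{2R}{w^\top Gw}\Big).$$

*Proof.* Let $\xi$ be the exponential on the right, and take $\lambda_i=w_i/\xi$. Then every $\alpha_i$ equals $\xi$, so $\bar u_j(\theta)\le\theta$ in (2). Using $(Gw)_i\le1$ and $1/\beta_i+\ln\beta_i\ge1$, we get
$$\mathcal J\ge\inf_\beta\sum_iw_i(Gw)_i\Big(\frac1{\beta_i}+\ln\frac{\beta_i}\xi\Big)\ge w^\top Gw\,\Big(1+\ln\frac1\xi\Big)=w^\top Gw+2R .$$
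Theorem 1 now gives $\liminf\sum_iw_iD_i\ge\xi\,w^\top Gw\ge g_{\min}\xi$. ∎

*Proof of Theorem 2.* Let $\phi$ be the positive Perron eigenvector of the matrix defining $\Lambda=\Lambda(b)$. Take $w_i\propto\phi_i\sqrt{m_i/b_i}$ with $\sum_iw_i=1$. Then
$$(Gw)_i=\Lambda w_ib_i/m_i,\qquad w^\top Gw=\Lambda\sum_iw_i^2b_i/m_i .$$
Lemma 7 gives the lower bound in (4).

For the upper bound, put $a=2\ln2/(\Lambda T)$ and $c_t=g_{\min}^{-1}(1+a)^{-t}$. Use the schedule
$$\nu_{t,i}=\frac{a\,c_tw_i}{(1+a)^2},\qquad\rho_{t,i}=\min\Big\{\frac{b_i\ln2}{m_iT},\ \frac{D_i^t}{2\nu_{t,i}}\Big\}.$$
It respects the budgets. We claim that $D_i^t\le c_t(Gw)_i$. This holds at $t=0$, because $(Gw)_i\ge g_{\min}$.

If the second entry attains the minimum, the square in (7) vanishes. Otherwise
$$\sqrt{2\rho_{t,i}\nu_{t,i}}=\frac a{1+a}\sqrt{c_t(Gw)_i}\le\sqrt{D_i^t}.$$
In both cases the square is at most $c_t(Gw)_i/(1+a)^2$. Adding the noise term $ac_t(Gw)_i/(1+a)^2$ gives $c_{t+1}(Gw)_i$, which proves the claim.

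Thus $\max_iD_i^T\le c_T$, and $c_T\to g_{\min}^{-1}2^{-2/\Lambda}$ as $T\to\infty$. When $g_{\min}=1$, the matrix has rank one and $\Lambda=\sum_im_i/b_i$. ∎

*Proof of Theorem 3.* The Rayleigh quotient of the matrix defining $\Lambda(b)$ at the vector $(\sqrt{b_i})_i$ is $\Gamma/B$. Hence $\Lambda(b)\ge\Gamma/B$. By Perron's theorem, equality holds exactly when this positive vector is an eigenvector. That condition is (5).

Theorem 2 with the allocation (5) gives
$$\limsup 2B_N(\epsilon)/\Gamma\le\log_2\frac1{g_{\min}\epsilon}.$$

For the converse, take $w_i\propto\sqrt{m_i}$. Any protocol with expected total upload at most $B$ has $\sum_iw_i^2r_i/(w^\top Gw)\le B\ln2/\Gamma$. Lemma 7 gives $\liminf2B_N(\epsilon)/\Gamma\ge\log_2(g_{\min}/\epsilon)$. ∎

## V. Numerical Evaluation

This section evaluates our formulas and reports no training runs. We use the partition from Sec. III of [1], in which one worker holds 50% of the data and ten workers hold 5% each. We take $g_{ij}=g$ for all $i\ne j$, so that (5) becomes
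$$b_i\propto(1-g)\,p_i+g\sqrt{p_i}\sum_j\sqrt{p_j}.$$

By Theorem 2, $B\Lambda(b)/N$ is the asymptotic number of bits per sample needed to divide the loss by four. It assumes the best protocol for the given allocation.

**TABLE I:** The value of $B\Lambda(b)/N$ for four allocation rules.

| Similarity $g$ | Uniform | $b_i\propto p_i^{2/3}$ | $b_i\propto p_i$ | Optimal (5) |
|---|---|---|---|---|
| 1 | 11.00 | 8.90 | 11.00 | **8.66** |
| 0.5 | 7.28 | 4.90 | 6.00 | **4.83** |
| 0.2 | 5.79 | 2.53 | 3.00 | **2.53** |
| 0.01 | 5.50 | 1.58 | 1.10 | **1.08** |

**Comparison across similarities:** The two-thirds rule beats uniform compression in every row. For this partition it is exactly optimal at $g\approx0.22$. This supports DAGC independently of the bound from which it was derived.

**Comparison under strong skew:** The gap is not bounded in general. Take $g=1$, with $k$ workers of volume $m$ and one of volume $k^2m$. Then $\Gamma=4k^2m$, while the two-thirds rule has
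$$B\Lambda=\sum_im_i^{2/3}\sum_jm_j^{1/3}\ge k^{7/3}m .$$
It therefore needs at least $k^{1/3}/4$ times the optimal traffic.

## VI. Related Works

**Data-aware compression:** The allocation problem comes from DAGC [1] and its extension to threshold compressors [2]. Those works optimize upper bounds for error-feedback SGD on general smooth objectives, and our theorems do not contradict them. We study a narrower class of objectives and optimize over all protocols.

**Communication lower bounds:** The bounds in [8], [9] concern zero-respecting algorithms and worst-case compressors. Bit complexity for convex problems and regression is studied in [10]–[13], up to constant or logarithmic factors and in terms of the dimension. The work [14] studies learning with communication sublinear in the dimension.

The closest exact result we know is [15]. It finds the optimal contraction factor for a class of quantized gradient methods with one worker, and leaves its multi-worker version open. Our model is different and does not settle that question. We know of no earlier exact loss–upload region for interactive training with unequal volumes and distributions.

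**Coding and power control:** With one worker, Algorithm 1 is essentially the successive encoder for sparse regression codes [16]. Sending only the positions and signs of the largest entries is sparse ternary compression [17]. The appearance of a Perron eigenvalue parallels interference balancing in wireless networks [18].

**Tools in the converse:** Revealing a random number of rows is the pinning idea of [19], [20]. Lemma 5 belongs to the theory of simultaneous triangularization [4], [6], [7]. The passage from vanishing cyclic words to an ordering with owners is an operator analogue of Yeo's theorem on edge-colored graphs without alternating cycles [21]. The new steps are the trace identities for interactive protocols (Lemma 3) and the inequality they imply (Lemma 6).

## VII. Conclusion

We determined how many bits each worker must upload to train an over-parameterized linear model on Non-IID Gaussian data. Workers $i$ and $j$ contribute $g_{ij}\sqrt{m_im_j}$ to the asymptotic cost, and each worker's optimal share is the sum of its row. A Top-$k$ method attains the limit, and no interactive protocol improves on it.

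The results concern the training loss under the square loss, with a fixed number of workers. The converse uses compactness and gives no explicit rate in $N$. Finite-sample bounds, and the case of many workers with few samples each, remain open.
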